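# A Rounding-Noise Floor for Small-Step ASkewSGD in Wide Linear Models and ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASkewSGD trains a quantized model through interval-constrained problems whose tolerance shrinks to zero. It is known to approach the KKT points of each problem. We ask how good the final quantized model can be. We consider well-conditioned linear models with bounded features, $n$ samples and $d\ge Cn^3$ weights, and wide two-layer ReLU networks with fixed generic data and a fixed output layer. The initial weights are i.i.d. with a fixed density on the range of the grid. For the square loss, under step-size bounds independent of the width, the expected quantized training loss stays above a positive constant, for every non-increasing tolerance schedule and every number of iterations. In the linear case, the best quantized model has loss $O(n/d)$. The bound extends to adaptive rules that observe only full-precision predictions, provided steps remain small and predictions do not blow up. Within this class it is sharp for linear models with uniform initialization and large $n$: with $K$ levels, the best rule has asymptotically $1-\frac1{4(K-1)^2}$ times the loss of training followed by rounding.

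## 1 Introduction

Storing weights on a few bits makes a network cheaper to run, but turns training into the discrete problem
$$\min_{w\in\mathcal Q^d}\ell(w),\tag{1}$$
where $\mathcal Q$ is a finite grid. The simplest approach is to train in full precision and round each weight to the nearest level. An overparameterized model allows much better solutions, because rounding errors on different weights can be made to cancel. A quantization-aware method should find such cancellations.

Leconte, Schechtman and Moulines (2023) replace $\mathcal Q^d$ by a neighbourhood $C_\epsilon$ and decrease $\epsilon$ during training. Their algorithm, ASkewSGD, computes gradients at the unrounded weights and skews them towards $C_\epsilon$. They prove that, for fixed $\epsilon$, the iterates approach the KKT points of $\min_{C_\epsilon}\ell$. This leaves open whether a slow or well-tuned schedule gives a good solution of (1).

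We show that it need not, even for a convex loss. While the gaps between the intervals are narrow, the algorithm cannot observe the rounding error of most weights. Once the gaps are wider than a step, it cannot change how any weight is rounded.

**Contributions**

- For wide, randomly initialized linear models and two-layer ReLU networks, we show that the quantized predictions carry a Gaussian noise with an explicit covariance. No adaptive rule based on full-precision predictions can cancel it, if the tolerance never increases, steps are small and predictions do not blow up (Theorem 1).
- For mini-batch ASkewSGD on the square loss, conditions on the step sizes alone give a positive lower bound on the loss, uniform in the width, the schedule and the horizon (Theorem 2).
- For linear models with uniform initialization and large $n$, the constant in Theorem 1 is attained. The best gain over rounding is 25% for binary weights and below 0.1% for the 4-bit grid of Leconte et al. (Theorem 3).
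- For binary weights in the same setting, a rule that raises the tolerance once reaches a vanishing loss (Proposition 4). Monotonicity therefore cannot be dropped.

**Related works**

**Skewed gradient methods:** ASkewSGD builds on Muehlebach and Jordan (2022). Both works give convergence guarantees for a fixed feasible set. We know of no earlier lower bound on the quantized loss of the annealed method.

**Limits of quantized training:** Li et al. (2017) show that training with stochastic rounding stalls at small step sizes. Our elementary freezing lemma is in the same spirit; the main work concerns the period before freezing. Bai et al. (2019) give a one-dimensional failure of BinaryConnect. George and Saab (2026) bound the error of round-to-nearest from below, and Saab et al. (2026) do so for classes of quantized representations. Our bound concerns a class of training procedures, on problems that do have accurate quantized solutions.

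**Cancellation of rounding errors:** Linear-algebraic rounding (Beck and Fiala, 1981) has been applied to networks by Chee et al. (2025). Straight-through training of wide networks is studied by Zhang et al. (2022) and in *Threshold Kernels* (2026). Parts (i) and (iii) of Proposition 4 are simple results of these kinds, included only for comparison.

**Tools:** We use the lazy-training argument of Du et al. (2019) and Lindeberg's replacement method. Splitting a smooth component off the initial law is a device from central limit theorems in total variation (Bally and Caramellino, 2016). The noise we isolate is the residual of a Bussgang-type regression. Lemma 11 is a standard kind of estimate in dithered compressed sensing; see Chen and Yuan (2024).

## 2 Lower bound derivation

**The ASkewSGD update.** Let $\mathcal Q=\{q_1<\dots<q_K\}$, $K\ge2$, be symmetric about $0$ with constant spacing $\Delta\le2$. A *midpoint* is the average of two consecutive levels. The map $Q$ rounds each coordinate to the nearest level, with ties upwards. Set
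$$\phi(t)=(t-q_j)^2(t-q_{j+1})^2\ \text{ on }[q_j,q_{j+1}],\qquad \phi(t)=(|t|-q_K)^2\ \text{ for }|t|>q_K.$$
Let $\psi_\epsilon=\epsilon-\phi$ and $C_\epsilon=\{w:\psi_\epsilon(w^i)\ge0\text{ for all }i\}$. For a weight $t$ with gradient $u$, the velocity is
$$s_{\epsilon,\alpha,M}(u,t)=\begin{cases}-u&\text{if }\psi_\epsilon(t)>0\text{ or }-\psi_\epsilon'(t)u\ge-\alpha\psi_\epsilon(t),\\ \operatorname{clip}(-\alpha\psi_\epsilon(t)/\psi_\epsilon'(t),M)&\text{otherwise,}\end{cases}$$
except that it equals $M$ at a midpoint. Here $\operatorname{clip}(\cdot,M)$ is the projection on $[-M,M]$.

**Models.** Let $f(w)\in\mathbb R^n$ be the vector of predictions on the training set. Fix $\kappa\ge1$.

**A1.** The coordinates of $w_0$ are i.i.d. on $[q_1,q_K]$, with a density $\mu$ that is even, continuous and positive on this interval.

**A2.** One of the following holds.

- **(L)** $f(w)=Aw$, where $|A_{ji}|\le d^{-1/2}$ and $\kappa^{-1}I\preceq AA^\top\preceq\kappa I$.
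- **(R)** $f(w)=m^{-1/2}\sum_{i=1}^m(-1)^i(Xw^{(i)})_+$, where $m$ is even, $w^{(i)}\in\mathbb R^p$ and $d=mp$. The rows $x_j$ of $X$ are nonzero, pairwise non-parallel, and not parallel to a coordinate axis.

Both models are sums of *units*: $f(w)=\sum_{i=1}^m f_i(w^{(i)})$ with $f_i(t)=J_i(t)t$. In (L), $p=1$, $m=d$, and $J_i$ is the $i$-th column of $A$. In (R),
$$J_i(t)=m^{-1/2}(-1)^iD(t)X,\qquad D(t)=\operatorname{diag}(\mathbf 1\{x_j^\top t>0\}).$$
The Jacobian $J(w)\in\mathbb R^{n\times d}$ has blocks $J_i(w^{(i)})$.

**Training rules.** At time $k$, a *rule* chooses $\zeta_k\in\mathbb R^n$ and positive numbers $\gamma_k,\alpha_k,M_k,\epsilon_k$, with $1\ge\epsilon_0\ge\epsilon_1\ge\cdots$. These are arbitrary measurable functions of the data, of $f(w_0),\dots,f(w_k)$, and of a random seed independent of $w_0$. The update is, coordinatewise,
$$u_k=J(w_k)^\top\zeta_k,\qquad w_{k+1}=w_k+\gamma_k\,s_{\epsilon_k,\alpha_k,M_k}(u_k,w_k).\tag{2}$$
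For ASkewSGD, $\zeta_k$ is the gradient of the mini-batch loss with respect to the predictions. Any differentiable loss is allowed.

Given $c>0$, a run is *stable* up to time $T$ on the event
$$\mathcal S_T=\Big\{\max_{k<T}\gamma_k\max(\|u_k\|_\infty,M_k)\le\frac c{\sqrt n},\quad \max_{k\le T}\|f(w_k)\|\le\frac{c\sqrt d}{n}\Big\}.$$
Since $\|f(w_0)\|$ is of order $\sqrt n$, the second condition lets the predictions grow by a factor of order $\sqrt{d/n^3}$.

**The noise covariance.** Let $W\sim\mu^{\otimes p}$ and define
$$\Gamma=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{21}&\Gamma_{22}\end{pmatrix}=\sum_{i=1}^m\mathbb E\operatorname{Cov}\left[\begin{pmatrix}f_i(Q(W))\\ f_i(W)\end{pmatrix}\,\middle|\,J_i(W)\right],\qquad \Sigma=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}.$$
In (L), this gives
$$\Sigma=\sigma^2AA^\top,\qquad \sigma^2=\min_\beta\mathbb E(Q(W)-\beta W)^2>0.$$
In (R), $\Sigma$ does not depend on $m$, and Lemma 5 shows that it is well defined with positive diagonal. Throughout, $Y\sim\mathcal N(0,\Sigma)$.

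**Main results.** The constants $c,C>0$ depend only on $\delta,\mathcal Q,\mu,\kappa$ and, in case (R), on $X$. In that case $n$ is fixed, and $d\ge Cn^3$ just says that the width is large.

**Theorem 1.** *Assume A1–A2. For every $\delta\in(0,1)$ there are $c,C$ such that the following holds when $d\ge Cn^3$. For every rule, every $T$, and every $n^{-1/2}$-Lipschitz function $h:\mathbb R^n\to[0,1]$,*
$$\mathbb E\big[h(f(Q(w_T)))\mathbf 1_{\mathcal S_T}\big]\le\sup_{v\in\mathbb R^n}\mathbb E\,h(v+Y)+\delta.\tag{3}$$
*Moreover, for all $y\in\mathbb R^n$ and $t\ge0$,*
$$\mathbb P\big(\mathcal S_T,\ \|f(Q(w_T))-y\|\le t\sqrt n\big)\le\mathbb P\big(\|Y\|\le(t+\delta)\sqrt n\big)+\delta.\tag{4}$$

From now on, let $\ell(w)=\|f(w)-y\|^2/(2n)$ with $\|y\|\le\kappa\sqrt n$. For this loss, no assumption on the trajectory is needed.

**Theorem 2.** *Assume A1–A2. For every $\delta\in(0,1)$ there are $c,C$ such that the following holds when $d\ge Cn^3$. Run ASkewSGD on $\ell$, drawing at each step an independent uniform subset of $b$ samples. Let $\alpha_k$, $M_k$ and the non-increasing $\epsilon_k\in(0,1]$ be any functions of $f(w_0),\dots,f(w_k)$. Suppose the step sizes are deterministic and*
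$$\gamma_k\le c\sqrt{b/n},\qquad \gamma_kM_k\le c/\sqrt n,\qquad \textstyle\sum_k\gamma_k^2\le c\,nb.\tag{5}$$
*The last condition may be omitted if $b=n$. Then, for every $T$, inequality (4) holds with $\mathcal S_T$ removed, and*
$$\mathbb E\,\ell(Q(w_T))\ge\frac{\operatorname{tr}\Sigma}{2n}-\delta.$$

The convergence theorem of Leconte et al. assumes square-summable steps. With a fixed clipping level, every such sequence satisfies (5) after multiplication by a constant independent of $d$.

Poor local minima of the subproblems do not explain this floor. In (L), let $q\in\mathcal Q^d$. The interpolant $q-A^\top(AA^\top)^{-1}(Aq-y)$ is within $\kappa n\sqrt{2\ell(q)/d}$ of $q$ in every coordinate. Since $\phi(t)\le4\operatorname{dist}(t,\mathcal Q)^2$, it lies in the same component of $C_\epsilon$ as $q$ whenever $\epsilon\ge8\kappa^2n^2\ell(q)/d$. This component is a box, so by convexity all its KKT points have zero loss. Even an exact solution of such a subproblem can therefore round to a model with loss of order one.

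The proofs are in Appendix A. We stop the run when the gaps become wider than a step, after which the rounded weights are constant (Lemma 6). Until then, most units meet no constraint and enter the dynamics only through their Jacobians and one vector in $\mathbb R^n$ (Lemmas 7 and 8). We then show that no function of this information predicts their rounding noise (Lemma 9). The function may be discontinuous, which is why the bound is uniform over schedules and horizons.

## 3 Sharpness and comparisons

In this section the model is (L), $\mu$ is uniform, and $s_A=\operatorname{tr}(AA^\top)/(2n)$. Unconstrained gradient descent from $w_0$ converges to
$$w^\star=w_0+A^\top(AA^\top)^{-1}(y-Aw_0).$$
Training followed by rounding thus returns $Q(w^\star)$.

**Theorem 3.** *In this setting,*
$$\sigma^2=\frac{\Delta^2}{12}\Big(1-\frac1{4(K-1)^2}\Big).$$
*For every $\delta\in(0,1)$ there are $c,C$ such that, if $n\ge C$ and $d\ge Cn^3$, each of the following has probability at least $1-\delta$.*

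*(i) For any given rule and $T$, either $\mathcal S_T$ fails or $\ell(Q(w_T))\ge\sigma^2s_A-\delta$.*

*(ii) For a suitable rule, $\mathcal S_1$ holds and $\ell(Q(w_1))\le\sigma^2s_A+\delta$.*

*(iii) $|\ell(Q(w^\star))-\Delta^2s_A/12|\le\delta$.*

**1-bit quantization.** For $\mathcal Q=\{-1,1\}$, rounding gives $s_A/3$ and the best stable rule gives $s_A/4$. That rule takes a single unconstrained step, so the gain owes nothing to annealing.

**Low-bit quantization.** For $\mathcal Q=\{-8,\dots,8\}$, the ratio between the floor and the loss of rounding is $1-1/1024$.

**Getting below the floor.** Neither the grid nor the small steps alone are responsible for the lower bound.

**Proposition 4.** *In the same setting, for every $\delta\in(0,1)$ there are $c,C$ such that the following hold when $d\ge Cn^3$.*

*(i) $\min_{\mathcal Q^d}\ell\le\Delta^2n/(8d)$.*

*(ii) Let $\mathcal Q=\{-1,1\}$. Some rule, modified only by allowing $\epsilon_1>\epsilon_0$, satisfies $\mathcal S_2$ and $\ell(Q(w_2))\le Cn\log d/\sqrt d$ with probability at least $1-\delta$.*

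*(iii) Consider unclipped BinaryConnect (Courbariaux et al., 2015), $\tilde w_{k+1}=\tilde w_k-\gamma_k\widehat\nabla\ell(Q(\tilde w_k))$ with $\tilde w_0=w_0$ and batches as in Theorem 2. Let the steps be deterministic, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2\le c\,nb$. Then $\limsup_k\ell(Q(\tilde w_k))\le Cn\log d/\sqrt d$ with probability at least $1-\delta$.*

The proof of (i) also gives $\min_{\mathcal Q^d}\ell=O(1/m)$ in case (R) when the rows of $X$ are linearly independent.

## 4 Conclusion

For the wide models considered here, small-step ASkewSGD with a non-increasing tolerance keeps a quantized square loss of order one. In the linear case with uniform initialization, it gains at most a small explicit factor over rounding. Its KKT guarantee cannot be strengthened to a constant-factor guarantee for (1), even for convex quadratics.

Our results do not cover Adam, deeper networks, initializations that shrink with the width, or steps large enough to jump wide gaps. Theorem 1 gives no positive loss bound for separable classification, where large margins absorb the noise. The experiments of Leconte et al. are therefore not contradicted. We do not know whether $d\ge Cn^3$ can be weakened to $d\ge Cn$.

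## References

- Bai, Y., Wang, Y.-X., and Liberty, E. (2019). ProxQuant: Quantized neural networks via proximal operators. *ICLR*.
- Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.
- Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Chee, J., Backurs, A., Heck, R., Zhang, L., Kulkarni, J., Rothvoss, T., and Gopi, S. (2025). DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417.
- Chen, J. and Yuan, M. (2024). Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.
- Courbariaux, M., Bengio, Y., and David, J.-P. (2015). BinaryConnect. *NeurIPS*.
- Du, S., Zhai, X., Póczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- George, E. and Saab, R. (2026). Generalization behavior of OPTQ and the role of regularization. arXiv:2609.31560.
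- Leconte, L., Schechtman, S., and Moulines, E. (2023). ASkewSGD: An annealed interval-constrained optimisation method to train quantized neural networks. *AISTATS*. arXiv:2211.03741.
- Li, H., De, S., Xu, Z., Studer, C., Samet, H., and Goldstein, T. (2017). Training quantized nets: A deeper understanding. *NeurIPS*.
- Muehlebach, M. and Jordan, M. I. (2022). On constraints in first-order optimization: A view from non-smooth dynamical systems. *JMLR* 23.
- Saab, R., Zhang, H., and Zhang, S. (2026). Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837.
- *Threshold Kernels: How discrete jumps govern dense low-bit training* (2026). arXiv:2612.38260.
- Zhang, K., Yin, M., and Wang, Y.-X. (2022). Why quantization improves generalization: NTK of binary weight neural networks. arXiv:2206.05916.

## A Proofs of Section 2

### A.1 Preliminaries

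**Constants.** The letter $B$ denotes constants depending only on $\mathcal Q,\mu,\kappa$ and, in (R), on $X$. They may change from line to line but never depend on $\delta$. We choose small numbers $\theta,a,c$ and a large number $C$, in this order, each depending on $\delta$ and on the preceding ones. It suffices to prove each statement with a fixed multiple of $\delta$.

**Notation.** In both models, put $A=J(w_0)$ and $G=AA^\top$. Write $A_i$ for the block of unit $i$, and $A_S$ for the blocks of a set $S$ of units. Every Jacobian has entries bounded by $B_0/\sqrt d$, for a fixed $B_0$. Define
$$\eta=\frac a{\sqrt n},\qquad \rho=\frac{a\sqrt d}{B_0n},\qquad \lambda_k=-\sum_{l<k}\gamma_l\zeta_l.$$
Then $\|\lambda\|\le\rho$ implies $\|J(w)^\top\lambda\|_\infty\le\eta$ for all $w$.

In (L), if $S$ contains each index independently with probability $\pi$, then
$$\mathbb E\|A_SA_S^\top-\pi G\|_F^2\le\pi\sum_i\|A_i\|^4\le\pi n^2/d.\tag{6}$$

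**Active coordinates.** Call $t$ *active* if it is a midpoint or if $\psi_\epsilon(t)\le0$. Equivalently, either $|t|\ge q_K+\sqrt\epsilon$, or $t$ is within
$$g(\epsilon)=\sqrt{(\Delta^2/4-\sqrt\epsilon)_+}$$
of a midpoint. We use only three properties of the velocity $v=s_{\epsilon,\alpha,M}(u,t)$:

- $v=-u$ if $t$ is not active;
- $|v|\le\max(|u|,M)$;
- $v\,(Q(t)-t)\ge0$ if $t$ is active.

The third holds because $\psi_\epsilon'(t)$ has the sign of $Q(t)-t$ away from midpoints.

Call step $k$ *short* if $\gamma_k\max(\|u_k\|_\infty,M_k)\le\eta$. Set
$$\tau=\inf\{k:g(\epsilon_k)\ge\eta\},\qquad \mathcal E_T=\{\text{all steps }k<T\text{ are short, and }\|\lambda_k\|\le\rho\text{ for }k\le T\wedge\tau\}.$$
For $k<\tau$ and small $a$, we have $\sqrt{\epsilon_k}>\Delta^2/8$. At such times, an active $t$ with $|t|\le q_K+\Delta^2/8$ is within $\eta$ of a midpoint.

**Walls.** The *walls* are the hyperplanes of $\mathbb R^p$ on which one coordinate equals a midpoint and, in (R), the hyperplanes $x_j^\perp$. A unit is *far* if its initial position is at distance greater than $2\sqrt p\,\eta$ from all walls.

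**Lemma 5.** *In (R), the matrices $G_\infty=\mathbb E[D(W)XX^\top D(W)]$ and $\Gamma_{22}$ are positive definite, and $\Sigma_{jj}>0$ for all $j$.*

*Proof.* If $z^\top G_\infty z=0$, then $\sum_jz_jx_j\mathbf 1\{x_j^\top t>0\}=0$ for almost every $t\in[q_1,q_K]^p$. Crossing $x_j^\perp$ at a point on no other wall gives $z_j=0$. Next, there are finitely many activation patterns, and $\operatorname{Cov}(W\mid D(W))$ is positive definite on each pattern of positive probability. Hence $\Gamma_{22}\succeq B^{-1}G_\infty$.

The Schur complement satisfies
$$\Sigma_{jj}=\min_z\mathbb E\operatorname{Var}\big[(x_j^\top Q(W))_+-z^\top(XW)_+\,\big|\,D(W)\big].$$
If this vanishes, then $t\mapsto(x_j^\top Q(t))_+$ is almost everywhere affine on each activation region of the cube. Let $q\in\mathcal Q^p$ maximize $x_j^\top q$, and let $q'$ be its neighbour in a coordinate where $x_j$ is nonzero. Then $(x_j^\top q)_+>(x_j^\top q')_+$, so the function jumps across the common facet of their rounding cells. By A2, this facet meets the interior of an activation region, a contradiction. ∎

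**Lemma 6.** *If steps $0,\dots,k-1$ are short, then $\|w_k\|_\infty\le q_K+1+\eta$ and $Q(w_k)=Q(w_{k\wedge\tau})$.*

*Proof.* A coordinate with $|t|\ge q_K+1$ is active and moves inwards. Every move is at most $\eta$, which gives the first claim. From time $\tau$ on, $g(\epsilon_l)\ge\eta$ by monotonicity. A coordinate within $\eta$ of a midpoint is therefore active and moves towards its own level. Any other coordinate is too far from the midpoints to reach one. ∎

**Lemma 7.** *Suppose that*
$$k<\tau,\qquad\text{steps }0,\dots,k\text{ are short},\qquad\|\lambda_l\|\le\rho\text{ for }l\le k.\tag{7}$$
*Then, for $l\le k+1$, every far unit satisfies $w_l^{(i)}=w_0^{(i)}+A_i^\top\lambda_l$ and stays on its initial side of every wall.*

*Proof.* Suppose the formula holds at time $l\le k$. The unit has moved by at most $\sqrt p\,\eta$, so it remains more than $\sqrt p\,\eta$ from all walls. Its Jacobian is $A_i$ and none of its coordinates is active. The next step is thus $-\gamma_lA_i^\top\zeta_l$, and it is too short to reach a wall. ∎

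### A.2 A proof of Theorem 1

We first control the remaining units. Put $\xi_k=f(w_k)-f(w_0)-G\lambda_k$.

**Lemma 8.** *There is an event $\mathcal G$, depending only on $w_0$ and of probability at least $1-\delta$, on which $B^{-1}I\preceq G\preceq BI$ and $\|f(w_0)\|\le B\sqrt{n/\delta}$, and on which (7) implies*
$$\|\xi_{k+1}\|\le B\eta^2\sqrt d\le Ba\rho.$$

*Proof.* Let $N$ be the set of units that are not far. Call a unit *irregular* if two walls lie within $(B_1+2)\eta$ of its initial position, where $B_1\ge2\sqrt p$ is fixed below. A unit belongs to $N$ with probability at most $B\eta$. Two distinct walls are either transversal or at positive distance, so a unit is irregular with probability at most $B\eta^2$. In (L), there are no irregular units.

The event $\mathcal G$ requires the stated bounds on $G$ and $f(w_0)$, together with the following:

- $|N|\le B\eta m$;
- $\|A_N\|^2\le B\eta$;
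- at most $B\eta^2m$ units are irregular.

The bound on $f(w_0)$ follows from $\mathbb E\|f(w_0)\|^2\le Bn$. In (L), the other bounds follow from Chebyshev's inequality and (6), with failure probability at most $Bn^2/(\eta d)$. In (R), they follow from Lemma 5 and the law of large numbers. Thus $\mathbb P(\mathcal G)\ge1-\delta$ for large $C$.

Assume $\mathcal G$ and (7). We claim that
$$\|J_i(t)^\top\lambda_l\|\le B\eta\qquad\text{for all }i,\ t\text{ and }l\le k+1.\tag{8}$$
Only $l=k+1$ needs an argument. In (L), it follows because step $k$ is short. In (R), Lemma 7 and shortness give $\|A_{N^c}^\top\gamma_k\zeta_k\|\le\eta\sqrt d$. Since $A_{N^c}A_{N^c}^\top\succeq B^{-1}I$ for small $a$, we get $\|\lambda_{k+1}\|\le B\eta\sqrt d$, and (8) follows.

We next show by induction that a regular unit $i\in N$ stays within $B_1\eta$ of its initial position up to time $k+1$. Let $H$ be its one nearby wall, and assume the bound up to time $l\le k$. No other wall has been crossed or approached within $\eta$. The outer constraints are inactive because $B_1\eta\le\Delta^2/8$. Hence each step $l'\le l$ differs from $-\gamma_{l'}A_i^\top\zeta_{l'}$ by a vector normal to $H$. By (8), the displacement parallel to $H$ at time $l+1$ is at most $B\eta$.

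For the normal displacement, call a time *close* if the unit is then within $\sqrt p\,\eta$ of $H$. During a stretch of times that are not close, the unit has a constant Jacobian and no active coordinate. By (8), the steps of such a stretch sum to a vector of norm at most $B\eta$. If there is no close time up to $l$, this bounds the displacement. Otherwise, apply it before the first close time and after the last one. The normal coordinates at these two times differ by at most $2\sqrt p\,\eta$, and the step taken at the last one has length at most $\sqrt p\,\eta$. The total is at most $B\eta$, with a constant independent of $B_1$. Taking $B_1$ large closes the induction.

Far units contribute nothing to $\xi_{k+1}$, by Lemma 7. In (L), it follows that
$$\|\xi_{k+1}\|\le\|A_N\|\,B\eta\sqrt{|N|}\le B\eta^2\sqrt d.$$
In (R), a regular unit of $N$ contributes at most $B\eta/\sqrt m$. An irregular one contributes at most $B/\sqrt m$, by Lemma 6 and (8). Summing gives $B\eta^2\sqrt m$. ∎

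**Lemma 9.** *For small $a$ and large $C$, inequality (3) holds with $\mathcal E_T$ in place of $\mathcal S_T$.*

*Proof. Step 1: splitting the initial law.* Let $\Omega$ be the set of points of $[q_1,q_K]^p$ at distance greater than $2\sqrt p\,\theta$ from the walls and from the boundary. Let $U$ have law $\mu^{\otimes p}$ conditioned on $\Omega$. Independently, let $\chi\in\mathbb R^p$ have i.i.d. coordinates with density proportional to $(1-t^2)_+^8$.

By A1, the density of $U+\theta\chi$ is at most $\mu^{\otimes p}/\pi$, for some $\pi=\pi(\theta)<1$ that tends to $1$ as $\theta\to0$. We can therefore generate $w_0$ as follows. Put each unit in a set $\mathcal I$ independently with probability $\pi$. For $i\in\mathcal I$, set $w_0^{(i)}=U_i+\theta\chi_i$. Draw the other units from the remaining part of the law.

If $a\le\theta/2$, all units of $\mathcal I$ are far. They satisfy $Q(w_0^{(i)})=Q(U_i)$ and $A_i=J_i(U_i)$. Let $\mathcal H$ be generated by the seed, $\mathcal I$, $A$ and the initial units outside $\mathcal I$. Given $\mathcal H$, the variables $U_i,\chi_i$, $i\in\mathcal I$, are independent, and the law of the $\chi_i$ is unchanged. Define
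$$S=\sum_{i\in\mathcal I}f_i(Q(U_i)),\qquad Z'=\sum_{i\in\mathcal I}A_iU_i,\qquad Z=Z'+\theta A_{\mathcal I}\chi_{\mathcal I}.$$

*Step 2: simulating the run.* Consider an auxiliary run that stores only the units outside $\mathcal I$ and updates them by (2). At time $k$, it reports to the rule the predictions
$$Z+A_{\mathcal I}A_{\mathcal I}^\top\lambda_k+\sum_{i\notin\mathcal I}f_i(w_k^{(i)}).$$
Stop it at its own time $T\wedge\tau$, round its units, and call their total output $V(Z)$. Given $\mathcal H$, the map $V$ is a fixed measurable function. By Lemma 7 and induction, the auxiliary and true runs agree on $\mathcal E_T$ up to time $T\wedge\tau$. Lemmas 6 and 7 then give
$$f(Q(w_T))=S+V(Z)\quad\text{on }\mathcal E_T.$$
Since $h\ge0$, it suffices to bound $\mathbb E\,h(S+V(Z))$.

*Step 3: covariances.* Let $\Gamma_{\mathcal H}$ be the covariance of $(S,Z')$ given $\mathcal H$, and let $\Sigma_{\mathcal H}$ be its Schur complement. For small $\theta$ and large $C$, the following two properties hold with probability at least $1-\delta$:

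- $A_{\mathcal I}A_{\mathcal I}^\top\succeq B^{-1}I$;
- the laws $\mathcal N(0,\Sigma_{\mathcal H})$ and $\mathcal N(0,\Sigma)$ can be coupled at mean distance at most $\delta\sqrt n$.

In (L), the first follows from (6). For the second, $\Sigma_{\mathcal H}=\sigma_\theta^2A_{\mathcal I}A_{\mathcal I}^\top$, where $\sigma_\theta\to\sigma$ as $\theta\to0$. Using the same standard Gaussian vector in $\mathbb R^d$ for both laws gives mean distance at most
$$\sqrt n\big(|\sigma_\theta-\sigma|+\sigma\sqrt{1-|\mathcal I|/d}\,\big).$$
In (R), both $A_{\mathcal I}A_{\mathcal I}^\top$ and $\Gamma_{\mathcal H}$ are averages of $m$ bounded i.i.d. matrices. Their means tend to $G_\infty$ and $\Gamma$ as $\theta\to0$. Both properties follow from the law of large numbers, Lemma 5, and the continuity of the Schur complement at $\Gamma$.

From now on we condition on an $\mathcal H$ with these properties.

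*Step 4: smoothing.* Let $\nu\sim\mathcal N(0,I_n)$ be independent of everything else, and set
$$\Psi(s,z)=\mathbb E\,h\big(s+\theta\nu+V(z+\theta A_{\mathcal I}\chi_{\mathcal I})\big).$$
The Lipschitz condition gives $|\mathbb E\Psi(S,Z')-\mathbb Eh(S+V(Z))|\le\theta$.

Translating $(s,z)$ by $(s',z')$ amounts to translating $(\nu,\chi_{\mathcal I})$ by $e=\theta^{-1}(s',A_{\mathcal I}^+z')$, where $A_{\mathcal I}^+$ is the pseudoinverse. Let $P=\prod_lP_l$ be the density of $(\nu,\chi_{\mathcal I})$. The third derivative of $\Psi$ in the direction $(s',z')$ is then bounded by $\|\partial_e^3P\|_{L^1}$. Where $P>0$,
$$\partial_e^3P/P=L_1^3+3L_1L_2+L_3,\qquad L_r=\sum_le_l^r(\log P_l)^{(r)}.$$
For both one-dimensional densities, the first logarithmic derivative is centred with finite fourth moment, the second is square integrable, and the third is integrable. Independence gives $\mathbb EL_1^4\le B\|e\|^4$. The triangle inequality gives $(\mathbb EL_2^2)^{1/2}\le B\|e\|^2$ and $\mathbb E|L_3|\le B\|e\|^3$. Hence $\|\partial_e^3P\|_{L^1}\le B\|e\|^3$. Whatever $V$ is, we obtain
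$$\sup|\partial_{(s',z')}^3\Psi|\le B\theta^{-3}\|(s',z')\|^3.\tag{9}$$

*Step 5: Gaussian replacement.* The independent summands $(f_i(Q(U_i)),A_iU_i)$ have norm at most $B\sqrt{n/d}$. Replace them one at a time by independent Gaussian vectors with the same means and covariances. The norms of these vectors have third moments at most $B(n/d)^{3/2}$. Taylor's formula and (9) bound the total change in $\mathbb E\Psi$ by
$$Bd\,\theta^{-3}(n/d)^{3/2}=B\theta^{-3}\sqrt{n^3/d}.$$

Call the resulting Gaussian pair $(\tilde S,\tilde Z)$. Then $\tilde S$ is an affine function of $\tilde Z$ plus an independent $\mathcal N(0,\Sigma_{\mathcal H})$ vector. Conditioning on $(\tilde Z,\nu,\chi_{\mathcal I})$ and using Step 3 gives
$$\mathbb E\Psi(\tilde S,\tilde Z)\le\sup_v\mathbb Eh(v+Y)+\delta.$$
The total error is at most $2\delta+\theta+B\theta^{-3}C^{-1/2}$, which is at most $4\delta$ for our choice of parameters. ∎

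*Proof of Theorem 1.* Take $c\le a^2$. On $\mathcal G\cap\mathcal S_T$, all steps before $T$ are short. Suppose that $k<T\wedge\tau$ and $\|\lambda_l\|\le\rho$ for $l\le k$. By Lemma 8,
$$\|\lambda_{k+1}\|\le\|G^{-1}\|\big(2c\sqrt d/n+\|\xi_{k+1}\|\big)\le B(c/a+a)\rho\le\rho$$
for small $a$. Thus $\mathcal G\cap\mathcal S_T\subset\mathcal E_T$, and Lemma 9 gives (3).

For (4), apply (3) with error $\delta^2$ to
$$h(z)=\min\{\delta,\ (t+\delta-\|z-y\|/\sqrt n)_+\},$$
and divide by $\delta$. Conclude with Anderson's inequality: $\mathbb P(\|v+Y\|\le r)\le\mathbb P(\|Y\|\le r)$ for all $v$ and $r$. ∎

### A.3 A martingale result and proof of Theorem 2

Given a residual $r_k\in\mathbb R^n$, let $\zeta_k$ equal $r_k/b$ on the current batch and $0$ elsewhere. Conditionally on the past,
$$\mathbb E_k\zeta_k=r_k/n,\qquad \mathbb E_k\|\zeta_k\|^2=\|r_k\|^2/(nb).$$

**Lemma 10.** *Let $B^{-1}I\preceq G\preceq BI$ and $e_{k+1}=e_k-\gamma_k\zeta_k$, with $(r_k)$ adapted and deterministic steps. Let $R>0$ and $\Xi\ge0$ satisfy $\max(\|e_0\|,\|G^{-1}\|\Xi)\le R/2$. Let $\varsigma$ be a stopping time such that $\|e_k\|\le R$ and $\|r_k-Ge_k\|\le\Xi$ for $k<\varsigma$. Then*
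$$\mathbb P(\varsigma<\infty,\ \|e_\varsigma\|>R)\le B\sum_k\gamma_k^2/(nb).$$
*This probability is zero if $b=n$ and $\gamma_k\le n/\|G\|$ for all $k$. If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $\limsup\|e_k\|\le\|G^{-1}\|\Xi$ almost surely on $\{\varsigma=\infty\}$.*

*Proof.* For $t\ge\|G^{-1}\|\Xi$, let $\Phi(e)=(\|e\|-t)_+^2$. Its gradient is 2-Lipschitz. For $k<\varsigma$, we have $e_k^\top r_k\ge\|e_k\|(\|e_k\|-t)/\|G^{-1}\|$ and $\|r_k\|\le BR$. Therefore
$$\mathbb E_k\Phi(e_{k+1})\le\Phi(e_k)-\frac{2\gamma_k}{n\|G^{-1}\|}\Phi(e_k)+\frac{BR^2\gamma_k^2}{nb}.$$
With $t=R/2$, we have $\Phi(e_0)=0$. Optional stopping and Markov's inequality give the first claim.

With $t=\|G^{-1}\|\Xi$, the supermartingale convergence theorem shows that $\Phi(e_k)$ converges and $\sum\gamma_k\Phi(e_k)<\infty$ on $\{\varsigma=\infty\}$. This gives the last claim.

Finally, if $b=n$ and $\gamma_k\le n/\|G\|$, then for $k<\varsigma$,
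$$\|e_{k+1}\|\le\Big(1-\frac{\gamma_k}{n\|G^{-1}\|}\Big)R+\frac{\gamma_k\Xi}n\le R.\qquad∎$$

*Proof of Theorem 2.* If the steps before $k$ are short, Lemma 6 shows that $r_k=f(w_k)-y$ satisfies $\|r_k\|\le B\sqrt d$. Hence
$$\|u_k\|_\infty\le B_0\|\zeta_k\|_1/\sqrt d\le B_0\|r_k\|/\sqrt{bd}\le B/\sqrt b.$$
For small $c$, condition (5) makes step $k$ short. By induction, all steps are short.

Condition on $w_0$ in $\mathcal G$, and let $\varsigma=\tau\wedge\inf\{k:\|\lambda_k\|>\rho\}$. For $k<\varsigma$, Lemma 8 gives
$$\|r_k-G\lambda_k\|=\|f(w_0)-y+\xi_k\|\le\Xi:=B\sqrt{n/\delta}+Ba\rho.$$
Since $\rho\ge a\sqrt{Cn}/B_0$, we have $\|G^{-1}\|\Xi\le\rho/2$ for small $a$ and large $C$. Lemma 10, with $e_k=\lambda_k$ and $R=\rho$, gives $\mathbb P(\mathcal E_T)\ge1-\delta-Bc$. Lemma 9 now yields (3), and hence (4), with $\mathcal S_T$ removed.

For the expectation, use (4) with an error $\delta'$ and integrate the complementary probabilities against $t\,dt$ over $[0,L]$:
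$$\mathbb E\,\ell(Q(w_T))\ge\tfrac12\mathbb E\min\{(\|Y\|/\sqrt n-\delta')_+,\,L\}^2-\tfrac12\delta'L^2.$$
Since $\mathbb E\|Y\|^4\le3(\operatorname{tr}\Sigma)^2\le Bn^2$, taking $L$ large and then $\delta'$ small proves the claim. ∎

## B Proofs of Section 3

Here $C'$ denotes constants depending only on $\delta,\mathcal Q,\kappa$, chosen before $C$.

**Lemma 11.** *Assume (L) with $\mu$ uniform, and fix $C_0\ge1$ depending only on $\delta,\mathcal Q,\kappa$. If $d\ge Cn^3$, then with probability at least $1-\delta$,*
$$\sup_{\|\lambda\|\le C_0\sqrt n}\|AQ(w_0+A^\top\lambda)-AQ(w_0)-G\lambda\|^2\le C'n^2\log d/\sqrt d.$$

*Proof.* For these $\lambda$, we have $\|A^\top\lambda\|_\infty\le t_0:=C_0n/\sqrt d\le\Delta/2$. Put $z(\lambda)=Q(w_0+A^\top\lambda)-Q(w_0)$. Uniformity gives $\mathbb E[Q(W+t)-Q(W)]=t$ for $|t|\le\Delta/2$, so $\mathbb E\,Az(\lambda)=G\lambda$.

The entries of $z(\lambda)$ are bounded by $\Delta$. They vanish outside the set $N$ of coordinates initially within $t_0$ of a midpoint. For fixed $w_0$, the vector $z(\lambda)$ is determined by $(K-1)d$ half-space conditions in $\mathbb R^n$, so it takes at most $(Kd)^n$ values.

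Symmetrize with independent signs, and use a $1/2$-net of the unit sphere with at most $5^n$ points. The bound on the maximum of finitely many sub-Gaussian variables gives
$$\mathbb E\sup_\lambda\|Az(\lambda)-G\lambda\|\le4\Delta\sqrt{2n\log(5Kd)}\ \mathbb E\|A_N\|.$$
By (6), $\mathbb E\|A_N\|^2\le B(t_0+n/\sqrt d)$. Markov's inequality concludes. ∎

When $d\ge n^3$, this bound divided by $n$ is at most $C'd^{-1/6}\log d$. It is therefore small for large $C$.

*Proof of Theorem 3.* Integrating between consecutive levels gives
$$\mathbb E(Q(W)-W)^2=\frac{\Delta^2}{12},\qquad \mathbb E[W(Q(W)-W)]=\frac{\Delta^2}{24},\qquad \mathbb EW^2=\frac{(K-1)^2\Delta^2}{12}.$$
The formula for $\sigma^2$ follows, with minimizer $\beta_*=1+\frac1{2(K-1)^2}$. Part (i) follows from (4) and Chebyshev's inequality, since $\operatorname{Var}\|Y\|^2=2\|\Sigma\|_F^2\le Bn$.

For $\beta\in\{1,\beta_*\}$, let $\lambda=G^{-1}(y-\beta Aw_0)$. With probability at least $1-\delta$, both $\|\lambda\|$ and $\|Aw_0\|$ are at most $C'\sqrt n$. By Lemma 11, outside a further event of probability $\delta$,
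$$AQ(w_0+A^\top\lambda)-y=A(Q(w_0)-\beta w_0)+\xi,$$
where $\|\xi\|/\sqrt n$ is arbitrarily small for large $C$. The entries of $Q(w_0)-\beta w_0$ are i.i.d., centred and bounded. The squared norm of the first term thus has mean $\mathbb E(Q(W)-\beta W)^2\operatorname{tr}G$ and variance at most $B\|G\|_F^2\le Bn$. Taking $\beta=1$ proves (iii).

For (ii), take $\beta=\beta_*$, $\epsilon_0=\gamma_0=1$, $\zeta_0=-\lambda$ and $M_0=c/\sqrt n$. Almost surely no coordinate is active, so $w_1=w_0+A^\top\lambda$. Moreover, $\|u_0\|_\infty\le C'n/\sqrt d$ and $\|f(w_1)\|\le C'\sqrt n$. Hence $\mathcal S_1$ holds for large $C$. ∎

*Proof of Proposition 4.* (i) The interpolant $A^\top G^{-1}y$ has entries bounded by $\kappa^2n/\sqrt d\le q_K$. It therefore lies in a box whose sides join consecutive levels. Intersect this box with $\{Aw=y\}$ and take a vertex. At most $n$ of its coordinates are off the grid. Round these independently and without bias. The expected squared residual is at most $n\cdot(n/d)\cdot\Delta^2/4$, which proves (i).

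In (R), setting $w^{(2i)}=t_i$ and $w^{(2i-1)}=-t_i$ gives $f(w)=m^{-1/2}\sum_iXt_i$. If $X$ has full row rank, the same argument gives a loss $O(1/m)$.

For (ii) and (iii), let $\lambda_*=G^{-1}(y-AQ(w_0))$. Choose $R=C'\sqrt n$ so that $\|\lambda_*\|\le R/2$ with probability at least $1-\delta$. By Lemma 11, outside a further event of probability $\delta$,
$$\|AQ(w_0+A^\top\lambda)-y-G(\lambda-\lambda_*)\|\le\Xi\quad\text{for }\|\lambda\|\le2R,\qquad \Xi^2=C'n^2\log d/\sqrt d.\tag{10}$$

(ii) Take $\zeta_0=0$ and $\gamma_0=\alpha_0=1$. Choose $\epsilon_0$, and then $M_0$, so small that with probability at least $1-\delta$ every coordinate is strictly infeasible and its velocity is clipped. Then $w_1=w_0+M_0Q(w_0)$, so the rule reads $AQ(w_0)$ from $f(w_1)-f(w_0)$.

Next take $\epsilon_1=\gamma_1=1$, $M_1=M_0$ and $\zeta_1=-\lambda_*$. No coordinate is active, so $w_2=w_0+A^\top\lambda_*+M_0Q(w_0)$. Since $\lambda_*$ takes finitely many values, almost surely no coordinate of $w_0+A^\top\lambda_*$ is zero. For small $M_0$, we thus have $Q(w_2)=Q(w_0+A^\top\lambda_*)$ with probability at least $1-\delta$. Now apply (10). Stability is checked as in Theorem 3.

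(iii) Here $\tilde w_k=w_0+A^\top\lambda_k$, where $\zeta_k$ is built from $r_k=AQ(\tilde w_k)-y$. Condition on $w_0$. By (10), Lemma 10 applies to $e_k=\lambda_k-\lambda_*$ and $\varsigma=\inf\{k:\|e_k\|>R\}$. With probability at least $1-Bc$, we have $\varsigma=\infty$ and $\limsup\|e_k\|\le\kappa\Xi$. Then (10) gives $\limsup\|r_k\|\le(\kappa^2+1)\Xi$, which is the claim. ∎
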